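\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\xst}{x^{\star}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Sharp Convergence Rates and Solvability in the Latent Variational Framework for Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the framework of Casgrain (2019), a stochastic optimizer is a critical point of an expected Bregman action and solves a forward-backward stochastic differential equation (FBSDE). The convergence rate stated there assumes a convex loss and contains the unknown martingale part of the solution. We prove explicit rates for minimizers of the action, with no martingale term and no convexity, whenever the weight on the potential energy stays below an explicit threshold. For smooth losses we obtain a maximal inequality that is worst-case optimal, up to a constant, among all adapted algorithms. Under quadratic growth we bound the loss at every time in terms of the Bayes risk, uniformly in the horizon. We also give conditions under which the minimizer exists and is the only solution of the FBSDE. The threshold is sharp: above it, the FBSDE of the Gaussian quadratic model has no solution on any long horizon. Finally, we show that the earlier bound omits a necessary term, and we correct it.
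\end{abstract}

\section{Introduction}

Many learning problems ask for a minimizer $\xst$ of a risk function
\[
f(x)=\frac1n\sum_{i=1}^n \ell(x;z_i)
\]
that is too expensive to evaluate exactly. An algorithm sees only a stream of samples, so it must learn about $f$ while it moves. If $f$ is drawn from a prior, there is a natural benchmark for this task: the \emph{Bayes risk}, which is the smallest expected excess loss attainable with the data seen so far.

\citet{casgrain2019} proposed to select an algorithm by minimizing an expected action over all paths adapted to the data. The action has deterministic hyperparameters $\alpha,\beta,\gamma,\delta$. Theorem~4.1 of that paper identifies its critical points with the solutions of an FBSDE. Theorem~4.2 states that, for convex $f$ and $\dot\beta\le\dot\gamma=e^{\alpha}$, a solution satisfies
\begin{equation}\label{eq:old}
\E[f(X_t)-f(\xst)]=O\big(e^{-\beta_t}\max\{1,Q_t\}\big),
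\end{equation}
where $Q_t$ is the expected quadratic variation of its rescaled martingale part. This leaves open whether a solution exists, whether it minimizes the action, and how large $Q_t$ is. In particular, \eqref{eq:old} gives no rate in terms of the data of the problem.

This paper addresses these questions. We find that the action is well behaved when $\beta$ is bounded above by an explicit constant. In that regime convergence is driven by $\gamma$, and the cost of noise is measured by the posterior variance of $\xst$.

\subsection{Related Work}

The Bregman Lagrangian and the noiseless rate $O(e^{-\beta_t})$ are due to \citet{wibisono2016}. \citet{zhang2021} showed that Nesterov trajectories for quadratic losses are saddle points of the action on long intervals. \citet{morteza2026} study when these trajectories are eventually locally minimizing. Their sufficient condition $\limsup_t\lambda_{\max}(t^2\nabla^2f(X_t))<1$ involves the same Hardy constant as our threshold. Both works concern deterministic paths with fixed endpoints. \citet{casgrain2021} obtain rates for a different, discrete-time control problem based on regret. To our knowledge, \eqref{eq:old} is the only rate that has been stated for the latent stochastic problem.

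Another line of work adds exogenous noise to inertial dynamics \citep{krichene2017,xu2018,bot2026}. Those are initial value problems in which the martingale is given. Here the martingale is an unknown, determined by a terminal condition.

Coupled FBSDEs are solvable on arbitrary horizons under monotonicity conditions; see \citet{peng1999} and, for general filtrations, \citet{keyworth2026}. These conditions fail here, since a convex loss enters the running cost with a negative sign. \citet{peng2000} relates the loss of uniqueness for linear stochastic Hamiltonian systems to the blow-up of Riccati equations. \citet{cardaliaguet2020} study the existence of optimal paths for nonconvex random costs in a Brownian filtration.

Our proofs use several known devices. The removal of a total derivative from the action is the gauge invariance of \citet{wibisono2016}. The completion of squares is the classical Legendre--Jacobi argument. Decoupling a boundary value problem by a Riccati transformation is familiar from turnpike theory \citep{trelat2015}. The obstruction to reaching a random target with finite energy is due to \citet{bank2017}.

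\subsection{Contribution}

Our main results are Theorems~\ref{thm:max} and~\ref{thm:rate}. Let $v_t$ be the expected posterior variance of $\xst$, and let $R_t$ be the Bayes risk. Below the threshold, for any smooth loss, a minimizer of the action satisfies
\[
\E\sup_{t\le T}e^{\gamma_t}\big(f(X_t)-f(\xst)\big)\le C\Big(\E|X_0-\xst|^2+\int_0^Tv_t\,de^{\gamma_t}\Big).
\]
Compared with \eqref{eq:old}, convexity is not needed, the noise penalty is explicit and optimal, and the supremum is inside the expectation. The factor $e^{-\gamma_t}$ is the fastest that the condition $\dot\beta\le\dot\gamma$ allows in \eqref{eq:old}. Under quadratic growth, and for a suitably decaying $e^{\beta}$, we obtain
\[
R_t\le\E[f(X_t)-f(\xst)]\le C\inf_{u\le t}\big\{R_u+e^{-2(\gamma_t-\gamma_u)}\,\E|X_0-\xst|^2\big\}.
\]
The constants do not depend on the horizon, the dimension or the observation model. For constant $\beta$ we determine, up to its endpoints, the range of Bayes rates that the minimizer is guaranteed to attain.

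Theorem~\ref{thm:solve} gives conditions under which the FBSDE has exactly one solution and this solution is the minimizer. The restriction on $\beta$ cannot be removed. The bound \eqref{eq:old} tends to zero only if $\beta_t\to\infty$, and in that case the FBSDE of the Gaussian quadratic model has no solution for large $T$. We also show that \eqref{eq:old} can fail when solutions do exist, and we prove a corrected version for convex losses.

\subsection{Paper Structure}

Sections~\ref{sec:model} and~\ref{sec:problem} set up the model and the variational problem. Section~\ref{sec:main} states the solvability theorem and the rates. Section~\ref{sec:sharp} shows through explicit models that they are sharp. All proofs are in the appendices.

\section{A Statistical Model for the Loss and the Data}\label{sec:model}

Let $f$ be a random element of $C^1(\R^d)$ with a square-integrable global minimizer $\xst$. We write $|\cdot|$ for the Euclidean norm and $\|U\|=(\E|U|^2)^{1/2}$. The following assumptions are used only where stated. They hold almost surely, with deterministic constants.
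\begin{itemize}
\item[(A1)] \emph{Smoothness:} $\nabla f$ is $\Lambda$-Lipschitz, with $\Lambda>0$.
\item[(A2)] \emph{Quadratic growth:} $f(x)-f(\xst)\ge\frac\lambda2|x-\xst|^2$ for all $x$, with $\lambda>0$.
\end{itemize}

The information available to the optimizer is an arbitrary filtration $(\F_t)$ satisfying the usual conditions. As in the derivation of the FBSDE by \citet{casgrain2019}, it is held fixed when the control varies. One example is the filtration generated by the sampled losses $\ell(\cdot\,;z_i)$ received up to time $t$. Another, generated by noisy gradients, appears in Section~\ref{sec:gauss}.

An optimizer is a path $X_t=X_0+\int_0^t\nu_u\,du$ with deterministic $X_0$. The admissible set $\A$ consists of the progressively measurable $\nu$ with $\E\int_0^T(|\nu_t|^2+|\nabla f(X_t)|^2)\,dt<\infty$. We put
\[
\Delta=\|X_0-\xst\|,\qquad m_t=\E[\xst\mid\F_t],\qquad v_t=\|\xst-m_t\|^2,\qquad
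R_t=\inf_{U\in L^2(\F_t)}\E[f(U)-f(\xst)].
\]
The function $v$ is nonincreasing and $v_0\le\Delta^2$. Every optimizer has expected excess loss at least $R_t$, so a guarantee for any algorithm using the same data is an upper bound on $R_t$. Under (A1) and (A2),
\begin{equation}\label{eq:Rv}
\tfrac\lambda2v_t\le R_t\le\tfrac\Lambda2v_t .
\end{equation}

\section{The Variational Problem}\label{sec:problem}

Let $h\in C^2(\R^d)$ satisfy $\mu I\preceq\nabla^2h\preceq LI$ with $\mu>0$, and let $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. Let $\alpha,\beta,\gamma$ be deterministic $C^1$ functions with $\dot\gamma=e^{\alpha}$. Writing $Y_t=X_t+e^{-\alpha_t}\nu_t$, the expected action is\footnote{The displayed Lagrangian of \citet{casgrain2019} gives the potential the weight $e^{\beta+\gamma}$. We use $e^{\alpha+\beta+\gamma}$, which is the weight in that paper's FBSDE and convergence proof, and in \citet{wibisono2016}.}
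\[
\J(\nu)=\E\Big[\int_0^Te^{\alpha_t+\gamma_t}\Big(D_h(Y_t,X_t)-e^{\beta_t}\big(f(X_t)-f(\xst)\big)\Big)dt+e^{\delta_T}\big(f(X_T)-f(\xst)\big)\Big].
\]
Multiplying $\J$ by a constant, we take $\gamma_0=0$. Two ratios govern the problem:
\[
k_t=\frac{\Lambda e^{\beta_t}}{\mu},\qquad \kappa=e^{\delta_T-\gamma_T}.
\]
With $\hat g_t=\E[\nabla f(X_t)\mid\F_t]$, the FBSDE of \citet[Theorem~4.1]{casgrain2019} reads
\begin{equation}\label{eq:fbsde}
\begin{gathered}
dX_t=e^{\alpha_t}(Y_t-X_t)\,dt,\qquad
d\nabla h(Y_t)=-e^{\alpha_t+\beta_t}\hat g_t\,dt+dN_t,\\
\nabla h(Y_T)=\nabla h(X_T)-\kappa\hat g_T .
\end{gathered}
\end{equation}
A solution consists of an admissible control, with $Y$ c\`adl\`ag and $Y_0\in L^2$, and a square-integrable martingale $N$ with $N_0=0$. In the notation of that paper $dN=e^{-\gamma}d\mathcal M$, so the penalty in \eqref{eq:old} is $Q_t=\E|N_t|^2$.

\section{Minimizers of the Expected Action Functional}\label{sec:main}

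We begin with a scalar test under which solving \eqref{eq:fbsde} is the same as minimizing $\J$.

\begin{theorem}[Solvability]\label{thm:solve}
Assume (A1), and let $\lambda\in\R$ be such that $f-\frac\lambda2|\cdot|^2$ is almost surely convex. Let $\phi$ solve
\begin{equation}\label{eq:jacobi}
\frac{d}{dt}\big(e^{\gamma_t-\alpha_t}\dot\phi_t\big)+e^{\gamma_t+\alpha_t}k_t\phi_t=0,\qquad
\phi_T=1,\qquad e^{-\alpha_T}\dot\phi_T=\frac{L-\mu-\kappa\lambda}{\mu}.
\end{equation}
If $\phi>0$ on $[0,T]$, then \eqref{eq:fbsde} has exactly one solution, and it is the unique global minimizer of $\J$. Whatever the horizon, this is the case if either
\begin{itemize}
\item[(i)] $k_t\le\frac14$ on $[0,T]$ and $\kappa\lambda\ge L-\frac\mu2$; or
\item[(ii)] $\lambda=0$, $L=\mu$ and $\int_0^Tk_t\,de^{\gamma_t}\le1$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix~\ref{app:solve}.\end{proof}

Case (i) covers strongly convex losses with a general $h$. Case (ii) covers all smooth convex losses in the Euclidean geometry.

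\subsection{Expected Rates of Convergence of the Minimizer}

Our rates hold under the following condition on the hyperparameters.
\begin{itemize}
\item[(A3)] There is $\omega\in(0,1)$ with $4k_t\le1-\omega^2$ on $[0,T]$, and $\kappa\Lambda\ge\mu$.
\end{itemize}
We write $K=L+\kappa\Lambda-\mu$. Statements of uniformity in $T$ are for fixed $\kappa$ and $\omega$.

\begin{theorem}[Convergence Rate for Smooth Losses]\label{thm:max}
Assume (A1) and (A3). Then $0\le\inf_{\A}\J<\infty$. If $\varepsilon\ge0$ and $\J(\nu)\le\inf_\A\J+\varepsilon$, then
\begin{equation}\label{eq:max}
\E\sup_{t\le T}e^{\gamma_t}\big(f(X_t)-f(\xst)\big)
\le\frac{\Lambda K}{2\mu\omega}\Big(\Delta^2+\int_0^Tv_t\,de^{\gamma_t}\Big)+\frac{\Lambda\varepsilon}{\mu\omega}.
\end{equation}
\end{theorem}
\begin{proof}See Appendix~\ref{app:rates}.\end{proof}

Thus noise does not affect the rate $e^{-\gamma_t}$ as long as $\int_0^\infty v_t\,de^{\gamma_t}<\infty$. The next theorem also handles slower learning, and it gives faster rates when learning is fast.

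\begin{theorem}[Convergence Rate under Quadratic Growth]\label{thm:rate}
Assume (A1)--(A3). Let $\theta:[0,T]\to[0,\frac{1-\omega}2]$ be a nonincreasing $C^1$ function with $\theta_t(1-\theta_t)\ge k_t$; the constant $\frac{1-\omega}2$ always qualifies. Put
\[
\Theta_t=\int_0^t\theta_u\,d\gamma_u,\qquad
G_t=\sqrt{v_t}+\int_t^Te^{\Theta_u-\Theta_t}\sqrt{v_u}\,d\Theta_u .
\]
Then every minimizer of $\J$ solves \eqref{eq:fbsde} and satisfies, for all $t\le T$,
\begin{equation}\label{eq:rate}
\Big(\tfrac2\Lambda\E[f(X_t)-f(\xst)]\Big)^{1/2}\le\|X_t-\xst\|
\le Ce^{\Theta_t-\gamma_t}\Big(\Delta+\int_0^te^{\gamma_u-\Theta_u}G_u\,d\gamma_u\Big).
\end{equation}
The constant $C$ depends only on $L/\mu$, $\Lambda/\lambda$, $\kappa\Lambda/\mu$ and $\omega$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rates}.\end{proof}

\begin{corollary}[Comparison with the Bayes Risk]\label{cor:bayes}
Assume (A1)--(A3), and let $X$ minimize $\J$. The following hold for all $t\le T$, with constants depending only on the quantities in Theorem~\ref{thm:rate} and, in (b), on $p$.
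\begin{itemize}
\item[(a)] If $k_u\le\frac18e^{-\gamma_u}$ on $[0,T]$, then
\[
R_t\le\E[f(X_t)-f(\xst)]\le C\inf_{u\le t}\big\{R_u+\Lambda\Delta^2e^{-2(\gamma_t-\gamma_u)}\big\}.
\]
\item[(b)] If $R_u\le\rho e^{-p\gamma_u}$ on $[0,T]$, where $p>1-\omega$ and $p\ne1+\omega$, then
\[
\E[f(X_t)-f(\xst)]\le C(\Lambda\Delta^2+\rho)\,e^{-\min\{p,\,1+\omega\}\gamma_t}.
\]
\end{itemize}
\end{corollary}
\begin{proof}See Appendix~\ref{app:rates}.\end{proof}

With $\gamma_t=t$, part (a) gives the bound $C(R_{t/2}+\Lambda\Delta^2e^{-t})$. One choice of hyperparameters therefore attains every polynomial rate that any algorithm can attain from the same data. If $\xst$ is known at time zero, the rates are $e^{-2\gamma_t}$ in (a) and $e^{-(1+\omega)\gamma_t}$ in (b). Both are faster than any rate in \eqref{eq:old}. Whenever Theorem~\ref{thm:solve} also applies, all these bounds hold for the unique solution of the FBSDE.

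\subsection{Rates for Unrestricted Potential Weights}

The proof of \eqref{eq:old} treats the time integral of $e^{\alpha_t+\beta_t}\langle\hat g_t-\nabla f(X_t),\xst-Y_t\rangle$ as a martingale. Since $\xst$ is latent, this integrand need not have mean zero, and the bound can fail.

\begin{proposition}\label{prop:false}
Let $d=1$, $h(x)=\frac12x^2$, $f(x)=\frac12(x-\xst)^2$, $X_0=0$, $\alpha=0$, $\beta_t=\gamma_t=t$ and $\kappa=1$. Let the optimizer observe $g_t=\nabla f(X_t)+\xi$, where $\xst$ and $\xi$ are independent standard Gaussians. There is a single process $X$ that solves \eqref{eq:fbsde} with $N=0$ for a sequence of horizons tending to infinity, and that satisfies $\E[f(X_t)-f(\xst)]\ge\frac14$ for all $t$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

In this example \eqref{eq:old} would give $O(e^{-t})$. The corrected statement needs none of (A1)--(A3).

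\begin{theorem}[Corrected Bound for Convex Losses]\label{thm:convex}
Let $f$ be almost surely convex and let $\dot\beta\le e^\alpha$. Every solution of \eqref{eq:fbsde} satisfies
\[
\E[f(X_t)-f(\xst)]\le e^{-\beta_t}\Big(\mathcal E_0+\frac{Q_t}{2\mu}+\sqrt{v_0Q_t}+\int_0^te^{\alpha_u+\beta_u}\Gamma_u\,du\Big),
\]
where $\mathcal E_0=\E[D_h(\xst,Y_0)+e^{\beta_0}(f(X_0)-f(\xst))]$ and
\[
\Gamma_u=\min\big\{\E[f(m_u)-f(\xst)],\ \E\langle\nabla f(X_u),m_u-\xst\rangle\big\}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:convex}.\end{proof}

The term $\Gamma_u$ vanishes if either $\xst$ or $\nabla f(X_u)$ is $\F_u$-measurable. When this holds for all $u$, we recover \eqref{eq:old}.

\section{Sharpness in Explicit Models}\label{sec:sharp}

\subsection{The Gaussian Model and the Solvability Threshold}\label{sec:gauss}

Let $h=\frac\mu2|\cdot|^2$ and $f=\frac\Lambda2|\cdot-\xst|^2$, with $\xst$ a standard Gaussian vector. The optimizer observes gradients in white noise, $\nabla f(X_t)\,dt+\sigma\,dW_t$, where $\sigma>0$ and $W$ is an independent Brownian motion. Subtracting the known term $\Lambda X_t\,dt$, we take $\F$ to be generated by $\sigma W_t-\Lambda\xst t$. Gaussian conditioning gives $v_t=d/(1+\Lambda^2t/\sigma^2)$.

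\begin{proposition}\label{prop:gauss}
In this model, let $\phi$ solve \eqref{eq:jacobi} with $L=\mu$ and $\lambda=\Lambda$.
\begin{itemize}
\item[(a)] The FBSDE has exactly one solution if and only if $\phi>0$ on $[0,T]$. It has no solution if $\phi$ vanishes somewhere in $(0,T)$.
\item[(b)] If $\gamma_t\to\infty$ and $\liminf_{t\to\infty}k_t>\frac14$, there is $T_0$ such that the FBSDE has no solution for any $T>T_0$, whatever $X_0$, $\delta_T$ and $\sigma>0$.
\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

So the test in Theorem~\ref{thm:solve} is exact for this model, and the constant $\frac14$ cannot be increased. Part (b) includes every schedule with $\dot\beta\le\dot\gamma$ and $\beta_t\to\infty$. By contrast, under (A3) with $e^{\gamma_t}=1+t$, there is a unique solution on every horizon. Corollary~\ref{cor:bayes}(b) with $p=1$ shows that its expected excess loss has the optimal order $1/(1+t)$.

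\subsection{Lower Bounds on the Rates}

\begin{proposition}\label{prop:lower}
Let $d=1$, $h(x)=\frac12x^2$ and $\Lambda=\kappa=1$.
\begin{itemize}
\item[(a)] For every nonincreasing right-continuous $v:[0,T]\to[0,1]$ with $v_0=1$, there is a model with $f(x)=\frac12(x-\xst)^2$, $\Delta=1$ and posterior variance $v$, in which every admissible optimizer satisfies
\[
\E\sup_{t\le T}e^{\gamma_t}\big(f(X_t)-f(\xst)\big)\ge\frac12\Big(1+\int_0^Tv_t\,de^{\gamma_t}\Big).
\]
\end{itemize}
Now let $\gamma_t=t$ and $k_t\equiv(1-\omega^2)/4$, with $\omega\in(0,1)$.
\begin{itemize}
\item[(b)] For $f(x)=\frac12x^2$ and $X_0=1$, the minimizer satisfies $f(X_t)\to\frac12e^{-(1+\omega)t}$ as $T\to\infty$, for each $t$.
\item[(c)] Let $0\le p<1-\omega$. There are models indexed by $T$, with $\frac12$-strongly convex $f$, $\Delta\le1$ and $R_t\le e^{-pt}$ on $[0,T]$, whose minimizers satisfy $\E[f(X_1)-f(\xst)]\to\infty$ as $T\to\infty$.
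\end{itemize}
\end{proposition}
\begin{proof}See Appendix~\ref{app:sharp}.\end{proof}

Part (a) matches \eqref{eq:max} up to the factor $1/\omega$, which tends to one as $\sup_tk_t\to0$. Parts (b) and (c) show that both exponents $1\pm\omega$ in Corollary~\ref{cor:bayes}(b) are optimal. Part (c) also explains why $G_t$ involves future uncertainty: a small change in the expected terminal target is amplified backward in time.

\section{Discussion and Future Research Directions}

Below the threshold $4\Lambda e^{\beta}=\mu$, minimizing the latent action yields explicit and optimal rates. Above it, arbitrarily small observation noise can remove all critical points. Our rates are statistical statements. The minimizer uses the full posterior, and we make no claim about the cost of computing it.

Two questions remain. First, we prove that an exact minimizer exists only under the hypotheses of Theorem~\ref{thm:solve}. Outside them, Theorem~\ref{thm:max} applies to approximate minimizers, while Theorem~\ref{thm:rate} is conditional on existence. Second, for nonquadratic losses the information in noisy gradients generally depends on the path, which a fixed filtration does not capture. The pathwise inequality of Lemma~\ref{lem:lower} still holds in that setting, and it would be interesting to find the analogue of Theorem~\ref{thm:rate} there.

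\appendix

\section{A Reduced Representation of the Action}\label{app:reduced}

In all proofs we subtract $f(\xst)$ from $f$, so that $f\ge0=f(\xst)$. Except in Appendix~\ref{app:convex}, we assume (A1) and use the clock $s=\gamma_t\in[0,S]$, where $S=\gamma_T$. All processes and the filtration are reindexed accordingly, and a prime denotes $d/ds$. Put $b=e^{\beta}=\mu k/\Lambda$. Then $X'=Y-X$, so for $r\le s$,
\begin{equation}\label{eq:avg}
e^s(X_s-\xst)=e^r(X_r-\xst)+\int_r^se^u(Y_u-\xst)\,du .
\end{equation}
Since $|\nabla f(x)|\le\Lambda|x-\xst|$, the map $\nu\mapsto Y$ is an affine homeomorphism from $\A$ onto the Hilbert space $\mathbb H$ of square-integrable progressive processes. We regard $\J$ as a function of $Y$.

Define the pathwise action after time $s$ by
\[
\I_s(X)=\int_s^Se^r\big(D_h(Y_r,X_r)-b_rf(X_r)\big)dr+\kappa e^Sf(X_S),
\]
so that $\J=\E\,\I_0$. Let $\tilde h=D_h(\cdot,\xst)$ and $\psi=\kappa f-\tilde h$. The functions $h$ and $\tilde h$ have the same Bregman divergence, hence $e^rD_h(Y_r,X_r)=e^r\tilde h(Y_r)-(e^r\tilde h(X_r))'$. Therefore
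\begin{equation}\label{eq:reduced}
\I_s(X)=e^s\tilde h(X_s)+\int_s^Se^r\big(\tilde h(Y_r)-b_rf(X_r)\big)dr+e^S\psi(X_S).
\end{equation}

\begin{lemma}\label{lem:crit}
The functional $\J$ is finite and Fr\'echet differentiable on $\mathbb H$. Its critical points are the solutions of \eqref{eq:fbsde}, and they are characterized by
\begin{equation}\label{eq:crit}
\nabla h(Y_s)-\E[\nabla h(\xst)\mid\F_s]=\E\Big[\int_s^Sb_r\nabla f(X_r)\,dr-\nabla\psi(X_S)\Bigm|\F_s\Big]\quad\text{for a.e. }s.
\end{equation}
\end{lemma}
\begin{proof}
This is Theorem~4.1 of \citet{casgrain2019} in our variables; we include the short proof. The functions $f,\tilde h,\psi$ and their gradients vanish at $\xst$, and the gradients have deterministic Lipschitz constants. This gives finiteness and differentiability. A perturbation $\eta$ of $Y$ changes $X$ by $u_s=\int_0^se^{r-s}\eta_r\,dr$. By \eqref{eq:reduced} and Fubini's theorem,
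\[
D\J(Y)\eta=\E\int_0^Se^s\Big\langle\eta_s,\ \nabla\tilde h(Y_s)-\int_s^Sb_r\nabla f(X_r)\,dr+\nabla\psi(X_S)\Big\rangle ds .
\]
This vanishes for all $\eta\in\mathbb H$ exactly when \eqref{eq:crit} holds. The terms containing $\nabla h(\xst)$ on the two sides of \eqref{eq:crit} cancel, leaving
\[
\nabla h(Y_s)+\int_0^sb_r\hat g_r\,dr=\E\Big[\int_0^Sb_r\hat g_r\,dr+\nabla h(X_S)-\kappa\hat g_S\Bigm|\F_s\Big].
\]
After choosing c\`adl\`ag versions, this is equivalent to \eqref{eq:fbsde}.
\end{proof}

\section{Proof of Theorem~\ref{thm:solve}}\label{app:solve}

\textbf{Strong convexity.} In the new clock, \eqref{eq:jacobi} is $\phi''+\phi'+k\phi=0$. If $\phi>0$, then $\vartheta=1+\phi'/\phi$ is bounded and satisfies
\[
\vartheta'=\vartheta-\vartheta^2-k,\qquad \mu\vartheta_S=L-\kappa\lambda .
\]
Let $\eta$ and $u$ be as in the proof of Lemma~\ref{lem:crit}, so that $u'=\eta-u$ and $u_0=0$. Differentiation gives
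\[
e^s\big(|\eta|^2-k|u|^2\big)=e^s|\eta-\vartheta u|^2+\big(e^s\vartheta|u|^2\big)' .
\]
The functions $\tilde h-\frac\mu2|\cdot|^2$, $\frac\Lambda2|\cdot|^2-f$ and $\psi-\frac{\kappa\lambda-L}2|\cdot|^2$ are convex. By \eqref{eq:reduced},
\begin{align*}
\J(Y+\eta)-\J(Y)-D\J(Y)\eta
&\ge\frac\mu2\,\E\Big[\int_0^Se^s\big(|\eta|^2-k|u|^2\big)ds-\vartheta_Se^S|u_S|^2\Big]\\
&=\frac\mu2\,\E\int_0^Se^s|\eta-\vartheta u|^2ds .
\end{align*}
With $\zeta=\eta-\vartheta u$ we have $u'=(\vartheta-1)u+\zeta$. Gr\"onwall's inequality gives $\int_0^S|\eta|^2\le C\int_0^S|\zeta|^2$ for a deterministic $C$. Thus $\J$ is continuous and strongly convex on $\mathbb H$. It has a unique minimizer, which is its only critical point. Lemma~\ref{lem:crit} gives the first assertion.

\textbf{Case (i).} The function $\chi=e^{s/2}\phi$ satisfies
\begin{equation}\label{eq:chi}
\chi''=(\tfrac14-k)\chi ,
\end{equation}
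with $\chi_S>0$ and $\chi'_S/\chi_S=(L-\frac\mu2-\kappa\lambda)/\mu\le0$. On any interval $(s,S]$ where $\chi$ is positive, it is convex and hence at least $\chi_S$. So it has no zero.

\textbf{Case (ii).} Here $\phi'_S=0$, so $\phi'_s=e^{-s}\int_s^Se^rk_r\phi_r\,dr$. If $\phi>0$ on $(s,S]$, then $\phi$ is nondecreasing and at most one there. Hence
\[
1-\phi_s\le\int_0^Se^{-u}\int_u^Se^rk_r\,dr\,du=\int_0^S(e^r-1)k_r\,dr<1 .
\]
So again $\phi$ has no zero. \qed

\section{Proofs of the Convergence Rates}\label{app:rates}

We assume (A1) and (A3), and write $a_s=\|X_s-\xst\|$. The first lemma shows that the action controls the loss at every time, although the potential enters it with a negative sign.

\begin{lemma}\label{lem:lower}
For every path $X$ with square-integrable derivative and every $s\le S$,
\[
\I_s(X)\ge\frac{\mu\omega}\Lambda\sup_{r\in[s,S]}e^rf(X_r).
\]
\end{lemma}
\begin{proof}
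Smoothness gives $0\le f(x-\nabla f(x)/\Lambda)\le f(x)-|\nabla f(x)|^2/(2\Lambda)$, so $|\nabla f|^2\le2\Lambda f$. Write $F_u=f(X_u)$. For any $c\in\R$, expanding $|X'+\frac c\Lambda\nabla f(X)|^2\ge0$ yields
\[
D_h(Y,X)\ge\frac\mu2|X'|^2\ge-\frac\mu\Lambda\big(cF'+c^2F\big).
\]
Both numbers $c_\pm=(1\pm\omega)/2$ satisfy $c_\pm^2+k\le c_\pm$. Since $F\ge0$,
\[
e^u\big(D_h(Y_u,X_u)-b_uF_u\big)\ge-\frac{\mu c_\pm}\Lambda\,(e^uF_u)' .
\]
Fix $r\in[s,S]$. Integrate this inequality with $c_-$ on $[s,r]$ and with $c_+$ on $[r,S]$ to get
\[
\I_s(X)\ge\frac{\mu c_-}\Lambda e^sF_s+\frac{\mu\omega}\Lambda e^rF_r+\Big(\kappa-\frac{\mu c_+}\Lambda\Big)e^SF_S .
\]
The first and last terms are nonnegative.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $X$ be admissible. Let $\bar X$ agree with $X$ on $[0,s]$ and solve $\bar X'=m-\bar X$ on $[s,S]$. Then $\bar X$ is admissible and
\[
\E\,\I_s(\bar X)\le\frac K2\Big(e^sa_s^2+\int_s^Se^rv_r\,dr\Big).
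\]
\end{lemma}
\begin{proof}
On $[s,S]$ we have $\bar Y=m$, which is adapted and square-integrable. By \eqref{eq:avg}, $\bar X_S-\xst$ is a weighted average of $X_s-\xst$ and the vectors $m_r-\xst$. Jensen's inequality gives
\[
e^S\|\bar X_S-\xst\|^2\le e^sa_s^2+\int_s^Se^rv_r\,dr .
\]
Now use \eqref{eq:reduced} with $f\ge0$, $\tilde h\le\frac L2|\cdot-\xst|^2$ and $\psi\le\frac{\kappa\Lambda-\mu}2|\cdot-\xst|^2$, noting that $\kappa\Lambda-\mu\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:max}}

Take $s=0$ in both lemmas. Lemma~\ref{lem:lower} shows that $\J\ge0$ and bounds the left side of \eqref{eq:max} by $\Lambda\J(\nu)/(\mu\omega)$. Lemma~\ref{lem:upper} gives $\inf\J\le\frac K2(\Delta^2+\int_0^Se^rv_r\,dr)$. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $X$ be a minimizer. It solves \eqref{eq:fbsde} by Lemma~\ref{lem:crit}, and the first inequality in \eqref{eq:rate} follows from (A1). For the second, we bound the terminal error, reduce the FBSDE to two scalar relations, and decouple them.

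\textbf{The terminal error.} Fix $s$. The paths $X$ and $\bar X$ of Lemma~\ref{lem:upper} agree up to time $s$, so minimality gives $\E\,\I_s(X)\le\E\,\I_s(\bar X)$. The two lemmas and (A2) then yield
\[
e^Sa_S^2\le A^2\Big(e^sa_s^2+\int_s^Se^rv_r\,dr\Big),\qquad A^2=\frac{\Lambda K}{\lambda\mu\omega}.
\]
Since $v$ is nonincreasing, for $r\ge s$ we have
\[
G_s\ge\sqrt{v_r}\Big(1+\int_s^re^{\Theta_u-\Theta_s}d\Theta_u\Big)=e^{\Theta_r-\Theta_s}\sqrt{v_r}.
\]
Also $2(\Theta_S-\Theta_r)\le(1-\omega)(S-r)$. Therefore
\[
e^{2(\Theta_S-\Theta_s)}a_S^2\le A^2\Big(e^{-\omega(S-s)}a_s^2+G_s^2\int_s^Se^{-\omega(S-r)}dr\Big),
\]
and so
\begin{equation}\label{eq:terminal}
e^{\Theta_S-\Theta_s}a_S\le A\big(e^{-\omega(S-s)/2}a_s+\omega^{-1/2}G_s\big).
\end{equation}

\textbf{Reduction to scalar relations.} Define
\[
q_s=\frac1\mu\|\nabla\psi(X_S)\|+\int_s^Sk_ra_r\,dr .
\]
Then $q'=-ka$ and $q_S\le Ba_S$, where $B=(\kappa\Lambda+L)/\mu$. The right side of \eqref{eq:crit} has $L^2$ norm at most $\mu q_s$. Since conditional expectation is an orthogonal projection,
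\[
\big\|\nabla h(\xst)-\E[\nabla h(\xst)\mid\F_s]\big\|\le\|\nabla h(\xst)-\nabla h(m_s)\|\le L\sqrt{v_s}.
\]
Strong convexity of $h$ now gives
\[
\|Y_s-\xst\|\le\frac1\mu\|\nabla h(Y_s)-\nabla h(\xst)\|\le q_s+\frac L\mu\sqrt{v_s}.
\]
By \eqref{eq:avg} and Minkowski's inequality, $a$ is absolutely continuous and, almost everywhere,
\begin{equation}\label{eq:a}
a'\le-a+q+\frac L\mu\sqrt v .
\end{equation}

\textbf{Decoupling.} Let $w=q-\theta a$. Using $\theta\ge0$, $\theta'\le0$ and \eqref{eq:a},
\[
w'=-ka-\theta'a-\theta a'\ge-\theta w+(\theta-\theta^2-k)a-\frac L\mu\theta\sqrt v\ge-\theta w-\frac L\mu\theta\sqrt v .
\]
Multiply by $e^{\Theta}$ and integrate over $[s,S]$. As $w_S\le Ba_S$, we obtain
\[
w_s\le Be^{\Theta_S-\Theta_s}a_S+\frac L\mu\big(G_s-\sqrt{v_s}\big).
\]
Substitute $q=w+\theta a$ in \eqref{eq:a} and apply \eqref{eq:terminal}:
\[
a'_s\le\big(-1+\theta_s+ABe^{-\omega(S-s)/2}\big)a_s+\Big(\frac L\mu+\frac{AB}{\sqrt\omega}\Big)G_s .
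\]
The integral of $e^{-\omega(S-s)/2}$ over $[0,S]$ is at most $2/\omega$, whatever $S$ is. Gr\"onwall's inequality with $a_0=\Delta$ gives \eqref{eq:rate}, with
\[
C=e^{2AB/\omega}\big(L/\mu+AB/\sqrt\omega\big).
\]
This constant depends only on the stated quantities. \qed

\subsection{Proof of Corollary~\ref{cor:bayes}}

\textbf{(a)} We may take $\omega=\frac12$ and $\theta_s=\frac14e^{-s}$, since then $\theta_s(1-\theta_s)\ge\frac3{16}e^{-s}\ge k_s$. We have $0\le\Theta\le\frac14$, and $G_s\le e^{1/4}\sqrt{v_s}$ because $v$ is nonincreasing. Fix $u\le s$. Use $v_r\le\Delta^2$ for $r\le u$ and $v_r\le v_u$ for $r\ge u$. Then \eqref{eq:rate} gives
\[
a_s\le Ce^{-s}\Big(\Delta+\int_0^se^r\sqrt{v_r}\,dr\Big)\le C\big(e^{u-s}\Delta+\sqrt{v_u}\big).
\]
Square this and use \eqref{eq:Rv}.

\textbf{(b)} Take $\theta\equiv(1-\omega)/2$. Since $p/2>\theta$, \eqref{eq:Rv} gives
\[
G_s\le\sqrt{2\rho/\lambda}\,\Big(1+\frac{\theta}{p/2-\theta}\Big)e^{-ps/2}.
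\]
Since $p/2\ne1-\theta$, we have $\int_0^se^{-(1-\theta)(s-r)}e^{-pr/2}dr\le Ce^{-\min\{p/2,\,1-\theta\}s}$. Insert these bounds in \eqref{eq:rate} and square. \qed

\section{Proofs of Proposition~\ref{prop:false} and Theorem~\ref{thm:convex}}\label{app:convex}

\subsection{Proof of Proposition~\ref{prop:false}}

We have $g_t=X_t-(\xst-\xi)$, so $\F_t=\sigma(\xst-\xi)$ for all $t$, up to null sets. Hence $m_t\equiv m=(\xst-\xi)/2$, $v_t\equiv\frac12$ and $R_t\equiv\frac14$. Let $\varphi$ solve $\ddot\varphi+\dot\varphi+e^t\varphi=0$ with $\varphi_0=1$ and $\dot\varphi_0=0$, and set $X_t=(1-\varphi_t)m$. Then
\[
\ddot X_t+\dot X_t=-e^t(X_t-m)=-e^t\hat g_t,
\]
which is the dynamics in \eqref{eq:fbsde} with $N=0$. The terminal condition holds whenever $\dot\varphi_T+\varphi_T=0$. By Sturm comparison applied to $e^{t/2}\varphi$, the function $\varphi$ has arbitrarily large zeros. Rolle's theorem applied to $e^t\varphi$ gives such a horizon $T$ between any two of them. \qed

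\subsection{Proof of Theorem~\ref{thm:convex}}

We follow the Lyapunov argument of \citet{wibisono2016} and \citet{casgrain2019}, keeping the terms caused by the latency of $\xst$. We may assume $\mathcal E_0<\infty$.

Let $Z=\nabla h(Y)$, and let $h^*$ be the convex conjugate of $h$. Then $h^*\in C^2$, $\nabla^2h^*\preceq\mu^{-1}I$ and $D_h(\xst,Y)=h(\xst)+h^*(Z)-\langle\xst,Z\rangle$. It\^o's formula, with Taylor's inequality for the jumps, gives
\[
h^*(Z_t)\le h^*(Z_0)+\int_0^t\langle Y_{u-},dZ_u\rangle+\frac1{2\mu}\operatorname{tr}[N]_t .
\]
Doob's inequality shows that $\sup_u|Y_u|\in L^2$. By the Burkholder--Davis--Gundy inequality, $\int\langle Y_-,dN\rangle$ is then a martingale. Consequently
\[
\E D_h(\xst,Y_t)\le\E D_h(\xst,Y_0)+\frac{Q_t}{2\mu}-\E\langle\xst,N_t\rangle-\int_0^te^{\alpha_u+\beta_u}\E\langle Y_u-\xst,\hat g_u\rangle\,du .
\]
Here $-\E\langle\xst,N_t\rangle=-\E\langle\xst-m_0,N_t\rangle\le\sqrt{v_0Q_t}$. Conditioning on $\F_u$ gives $\E\langle Y_u-\xst,\hat g_u\rangle=\E\langle Y_u-m_u,\nabla f(X_u)\rangle$.

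Next, $\dot\beta\le e^\alpha$ and $f\ge0$ give
\[
\frac d{du}\big(e^{\beta_u}f(X_u)\big)\le e^{\alpha_u+\beta_u}\big(f(X_u)+\langle\nabla f(X_u),Y_u-X_u\rangle\big).
\]
The right side is integrable by admissibility, since $0\le f(X_u)\le\langle\nabla f(X_u),X_u-\xst\rangle$. Adding the two estimates and dropping $D_h\ge0$, we get
\[
e^{\beta_t}\E f(X_t)\le\mathcal E_0+\frac{Q_t}{2\mu}+\sqrt{v_0Q_t}+\int_0^te^{\alpha_u+\beta_u}\E\big[f(X_u)+\langle\nabla f(X_u),m_u-X_u\rangle\big]du .
\]
By convexity, the expression in square brackets is at most $f(m_u)$, and also at most $\langle\nabla f(X_u),m_u-\xst\rangle$. \qed

\section{Proofs of Propositions~\ref{prop:gauss} and~\ref{prop:lower}}\label{app:sharp}

\subsection{Proof of Proposition~\ref{prop:gauss}}

\textbf{(a)} If $\phi>0$, Theorem~\ref{thm:solve} applies. In general, given a solution, put $U=X-m$ and $V=Y-X$. Then
\[
dU=V\,ds-dm,\qquad dV=-(V+kU)\,ds+\mu^{-1}dN,\qquad V_S=-\frac{\kappa\Lambda}\mu U_S=\phi'_SU_S .
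\]
The Wronskian $P=e^s(\phi V-\phi'U)$ satisfies $dP=e^s(\mu^{-1}\phi\,dN+\phi'\,dm)$ and $P_S=0$. It is a martingale with terminal value zero, so $P\equiv0$.

Suppose $\phi_\tau=0$ for some $\tau\in(0,S)$. Then $\phi'_\tau\ne0$, so $X_\tau=m_\tau$. For $s<\tau$, the variable $m_s$ is the best $\F_s$-measurable approximation of $m_\tau$ in $L^2$. Hence, as $s\uparrow\tau$,
\[
v_s-v_\tau=\|m_\tau-m_s\|^2\le\|X_\tau-X_s\|^2\le(\tau-s)\int_s^\tau\|V_r\|^2dr=o(\tau-s).
\]
This contradicts $v'_\tau<0$, so no solution exists.

Finally, if $\phi_0=0$, then adding $\phi_sz$ to $X_s$, for any $z\in\R^d$, turns a solution into another solution. So there cannot be exactly one.

\textbf{(b)} Choose $s_0,c>0$ with $k_s-\frac14\ge c^2$ for all $s\ge s_0$. If $S>s_0+\pi/c$, Sturm comparison shows that every solution of \eqref{eq:chi} vanishes somewhere in $[s_0,s_0+\pi/c]\subset(0,S)$. Now apply (a). \qed

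\subsection{Proof of Proposition~\ref{prop:lower}}

\textbf{(a)} Let $X_0=0$, and let $\xst=\pm1$ with equal probabilities. Let $\tau\in(0,\infty]$ be independent of $\xst$, with $\mathbb P(\tau>s)=v_s$. Let $\F_s$ be the completion of $\sigma(\tau,\xst\mathbf 1_{\{\tau\le s\}})$. The expected posterior variance is then $v_s$. On $\{\tau>s\}$, any adapted $X_s$ is a function of $\tau$ alone, so $\E[f(X_s)\mid\tau]\ge\frac12$ there. Taking the supremum over rational $s<\tau\wedge S$ gives
\[
\E\sup_{s\le S}e^sf(X_s)\ge\tfrac12\E e^{\tau\wedge S}=\tfrac12\Big(1+\int_0^Se^sv_s\,ds\Big).
\]

In (b) and (c) the two clocks coincide, and Theorem~\ref{thm:solve}(i) applies with $\lambda=\frac12$. So the minimizer is the unique solution of \eqref{eq:fbsde}.

\textbf{(b)} The solution is $X_s=y_s/y_0$, where $y''+y'+ky=0$, $y_T=1$ and $y'_T=-1$. Explicitly,
\[
y_s=\frac{1+\omega}{2\omega}e^{(1+\omega)(T-s)/2}-\frac{1-\omega}{2\omega}e^{(1-\omega)(T-s)/2}.
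\]
Thus $X_s\to e^{-(1+\omega)s/2}$ as $T\to\infty$.

\textbf{(c)} Let $H$ take the values $1$ and $\frac12$, each with positive probability. Let $\bar\theta<\frac12$ solve $\bar\theta(1-\bar\theta)=k\,\E H$. Choosing $\mathbb P(H=1)$ close to one, we ensure that $2\bar\theta>p$. Let $\xi$ be a function of $H$ with $\E[H\xi]=0$ and $\E\xi^2=1$. Set
\[
X_0=0,\qquad \xst=e^{-pT/2}\xi,\qquad f(x)=\tfrac H2(x-\xst)^2 .
\]
Then $\Delta\le1$ and $R_s\le\frac12e^{-pT}\le e^{-ps}$.

For each value of $H$, let $\Pi^H$ solve $\Pi'=H\Pi^2-\Pi+k$ with $\Pi_T=1$. This equation is autonomous, and the two solutions have different derivatives at $T$. So there is $\epsilon\in(0,1)$, independent of $T$, such that both exist on $[r,T]$, where $r=T-\epsilon$, and take different values at $r$. These values do not depend on $T$. Let $T>2$, and let $\F_s$ be trivial for $s<r$ and equal to $\sigma(H)$ for $s\ge r$. Martingales are then constant, apart from a jump of mean zero at $r$.

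On $[r,T]$, the FBSDE reads $X''+X'+kH(X-\xst)=0$ with $X'_T=-H(X_T-\xst)$. The function $z=X'+H\Pi^H(X-\xst)$ satisfies $z'=(H\Pi^H-1)z$ and $z_T=0$. Hence $X'_r=-H\Pi^H_r(X_r-\xst)$.

On $[0,r)$, the path is deterministic and solves $X''+X'+k\,\E[H]X=0$, because $\E[H\xst]=0$. Thus, for some constant $c_T$,
\[
X_s=c_T\big(e^{-\bar\theta s}-e^{-(1-\bar\theta)s}\big).
\]
The jump of $X'$ at $r$ has mean zero, so
\[
X'_{r-}+\E[H\Pi^H_r]\,X_r=e^{-pT/2}\,\E[\Pi^H_rH\xi].
\]
The last expectation does not depend on $T$. It is nonzero, since $H\xi$ is a nonzero centered function on two points and $\Pi_r^H$ is not constant. The left side is at most $C|c_T|e^{-\bar\theta T}$ in absolute value, with $C$ independent of $T$. Therefore $|c_T|\ge c\,e^{(\bar\theta-p/2)T}$ for some $c>0$. It follows that $|X_1|\to\infty$. Since $\|\xst\|\le1$, we conclude that $\E f(X_1)\to\infty$. \qed

\end{document}
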